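\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Worst-Case CVaR Safety Verification of Neural Networks from First Principles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A neural network with random inputs needs a safety guarantee that accounts for the size of rare violations. Kishida showed that a linear matrix inequality gives such a guarantee in terms of worst-case Conditional Value-at-Risk (WC-CVaR). This paper proves that theorem at full strength in two displayed lines, using only the definitions. The gain is modest: the proof removes the appeal to coherent risk measures but keeps the original idea. A larger simplification is obtained for the semidefinite formula used to check the theorem's hypothesis. Strong duality for moment problems is replaced by one diagonalization and an explicit distribution on at most $n+1$ points, and singular covariances are allowed.
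\end{abstract}

\begin{IEEEkeywords}
Conditional value-at-risk (CVaR), moment bounds, neural network verification, quadratic constraints, semidefinite programming.
\end{IEEEkeywords}

\section{INTRODUCTION}

When the input of a safety-critical system is unbounded, violations can seldom be excluded altogether. A chance constraint limits how often they occur, but not how large they are. Conditional Value-at-Risk (CVaR) \cite{RocU00} measures their size, and its worst-case version \cite{ZhuF09,ZymKR13} does so when the distribution is only partly known.

For systems that contain a neural network, three kinds of verification method are common:
\begin{itemize}
\item[(i)] Exact search over activation patterns, as in \cite{KatBD17}.
\item[(ii)] Propagation of bounds through the layers, as in \cite{ZhaWC18}.
\item[(iii)] Convex relaxation by quadratic constraints (QCs) and semidefinite programming (SDP), developed by Fazlyab, Morari and Pappas for bounded inputs \cite{FazMP22} and for confidence ellipsoids \cite{FazMP19}.
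\end{itemize}

Kishida \cite[Theorem III.1]{Kis25} proved that the linear matrix inequality (LMI) of \cite{FazMP22} also certifies a WC-CVaR specification. That proof, the simplest we know of, derives a pointwise inequality from the LMI and then quotes the monotonicity of coherent risk measures \cite{Art99,ZhuF09}. To check the hypothesis on the input, \cite{Kis25} quotes an SDP formula of Zymler, Kuhn and Rustem \cite{ZymKR13}, which rests on strong duality for moment problems.

This paper gives an account that depends on neither result (Table~\ref{tab:comparison}). Its contributions are the following:
\begin{itemize}
\item We prove the verification theorem directly from the definitions (Theorem~\ref{thm:main}).
\item We prove the SDP formula without any duality theorem, for every covariance matrix (Proposition~\ref{prop:sdp}).
\item We read off from the same computation the link with confidence ellipsoids established in \cite{Kis25} (Lemma~\ref{lem:ell}).
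\end{itemize}

The first item is a streamlining of Kishida's argument. The pointwise step comes from \cite{FazMP22}, and the idea of passing it through a monotone risk measure comes from \cite{Kis25}. We have not found a proof with a simpler idea, and Section~\ref{sec:limits} shows that the theorem itself implies a form of each step. The substantial simplification is the second item, which concerns checking the hypothesis and is not needed to prove the theorem.

\begin{table*}[t]
\centering
\caption{What each step relies on.}
\label{tab:comparison}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{3.8cm}|p{6cm}|p{5.6cm}|}
\hline
\textbf{Step} & \textbf{Kishida, 2025 \cite{Kis25}} & \textbf{This paper}\\
\hline
Pointwise inequality & LMI evaluated along the network & The same\\
\hline
Passage to WC-CVaR & Quoted coherence property \cite{Art99,ZhuF09} & $t\mapsto\max\{t,0\}$ is nondecreasing\\
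\hline
Checking the input QC & Quoted formula, proved by moment duality \cite{ZymKR13} & Diagonalization and $(n+1)$-point distributions\\
\hline
Ellipsoid radius & A further quoted lemma & Special case of the previous row\\
\hline
\end{tabular}
\end{table*}

Section~\ref{sec:pre} fixes notation, Section~\ref{sec:main} states the results, Section~\ref{sec:app} applies them, and Section~\ref{sec:conc} concludes. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
We write $\mathbb{S}^n$ for the real symmetric $n\times n$ matrices and $\preceq$ for the semidefinite order. A list of vectors $(u,v,\dots)$ denotes the column obtained by stacking them, and
\[
q_M(v):=v^\top Mv .
\]
For a real $t$, let $t^+:=\max\{t,0\}$. For a symmetric $K$, let $K^+$ be obtained by replacing each eigenvalue $\lambda$ by $\lambda^+$, so that $K^+\succeq0$ and $K^+\succeq K$. Finally, $e:=(0,\dots,0,1)\in\mathbb{R}^{n+1}$ and $J:=ee^\top$.

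\subsection{Worst-Case Conditional Value-at-Risk}
Fix $\varepsilon\in(0,1)$, $\mu\in\mathbb{R}^n$ and $\Sigma\succeq0$. Let $\mathcal{P}$ be the set of distributions on $\mathbb{R}^n$ with mean $\mu$ and covariance $\Sigma$. Equivalently, $\mathbb{P}\in\mathcal{P}$ means $\mathbb{E}_{\mathbb{P}}[(x,1)(x,1)^\top]=\Omega$, where
\begin{align}\label{eq:omega}
\Omega:=\begin{bmatrix}\Sigma+\mu\mu^\top&\mu\\ \mu^\top&1\end{bmatrix}=RR^\top,\quad
R:=\begin{bmatrix}\Sigma^{1/2}&\mu\\0&1\end{bmatrix}.
\end{align}

\begin{defi}[WC-CVaR \cite{ZymKR13,Kis25}]
The WC-CVaR of a measurable $L:\mathbb{R}^n\to\mathbb{R}$ is
\begin{align}\label{eq:rho}
\rho[L]:=\inf_{\beta\in\mathbb{R}}\ \sup_{\mathbb{P}\in\mathcal{P}}\
\mathbb{E}_{\mathbb{P}}\Big[\beta+\frac1\varepsilon\big(L(x)-\beta\big)^+\Big].
\end{align}
\end{defi}

The integrand is at least $\beta$, so the expectation exists, possibly as $+\infty$. In \cite{Kis25}, $\rho[L]$ is denoted by $\sup_{\mathbb{P}\in\mathcal{P}}\mathbb{P}\text{-CVaR}_\varepsilon[L]$.

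\section{Risk-Aware Neural Network Verification}\label{sec:main}

\subsection{Neural Network Model}
The network $f:\mathbb{R}^n\to\mathbb{R}^m$ is given by $x^0=x$,
\[
x^{k+1}=\phi(W^kx^k+b^k)\quad(0\le k<\ell),
\]
and $f(x)=W^\ell x^\ell+b^\ell$. Here $\phi$ applies one Borel function to every coordinate. Let $d$ be the number of hidden neurons, let $\mathbf{x}=(x^0,\dots,x^\ell)$, and let $\mathbf{E}^k$ select the block $x^k$ of $\mathbf{x}$. With
\begin{gather*}
\mathbf{A}=\begin{bmatrix}\diag(W^0,\dots,W^{\ell-1})&0\end{bmatrix},\quad
\mathbf{B}=\begin{bmatrix}0&I_d\end{bmatrix},\\
\mathbf{b}=(b^0,\dots,b^{\ell-1}),
\end{gather*}
the recursion becomes
\begin{align}\label{eq:compact}
\begin{gathered}
x=\mathbf{E}^0\mathbf{x},\qquad
\mathbf{B}\mathbf{x}=\phi(\mathbf{A}\mathbf{x}+\mathbf{b}),\\
f(x)=W^\ell\mathbf{E}^\ell\mathbf{x}+b^\ell .
\end{gathered}
\end{align}

\subsection{QCs for Input, Activation Function and Output}
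Matrices $P\in\mathbb{S}^{n+1}$ and $S\in\mathbb{S}^{n+m+1}$ define an input loss and an output loss,
\[
h(x):=-q_P(x,1),\qquad g(x):=q_S(x,f(x),1).
\]
Together with $Q\in\mathbb{S}^{2d+1}$, they give the three constraints of \cite{Kis25}:
\begin{align}
\text{input:}\quad&\rho[h]\le0,\label{eq:input}\\
\text{activation:}\quad&q_Q(z,\phi(z),1)\ge0\quad\forall z\in\mathbb{R}^d,\label{eq:act}\\
\text{output:}\quad&\rho[g]\le0.\label{eq:output}
\end{align}

\subsection{Sufficient Risk-Aware Safety Condition}
Define
\begin{gather*}
T_{\rm in}=\begin{bmatrix}\mathbf{E}^0&0\\0&1\end{bmatrix},\qquad
T_{\rm mid}=\begin{bmatrix}\mathbf{A}&\mathbf{b}\\ \mathbf{B}&0\\0&1\end{bmatrix},\\
T_{\rm out}=\begin{bmatrix}\mathbf{E}^0&0\\W^\ell\mathbf{E}^\ell&b^\ell\\0&1\end{bmatrix}.
\end{gather*}

\begin{thm}[Kishida \cite{Kis25}]\label{thm:main}
Let $P$ satisfy \eqref{eq:input} and let $Q$ satisfy \eqref{eq:act}. If
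\begin{align}\label{eq:lmi}
T_{\rm in}^\top PT_{\rm in}+T_{\rm mid}^\top QT_{\rm mid}+T_{\rm out}^\top ST_{\rm out}\preceq0,
\end{align}
then the network \eqref{eq:compact} satisfies \eqref{eq:output}.
\end{thm}
\begin{IEEEproof}
Given in Appendix~\ref{app:main}.
\end{IEEEproof}

This is the full statement of \cite[Theorem III.1]{Kis25}. The three terms in \eqref{eq:lmi} are the matrices $M_{\rm in}(P)$, $M_{\rm mid}(Q)$ and $M_{\rm out}(S)$ of that paper, and its assumptions $-P\in\mathcal{H}_x$ and $Q\in\mathcal{Q}_\phi$ give \eqref{eq:input} and \eqref{eq:act} by definition.

The proof uses no property of $\mathcal{P}$. It also works with the infimum and supremum in \eqref{eq:rho} in either order. Hence the saddle point theorem that identifies \eqref{eq:rho} with a supremum of CVaRs (see \cite[Definition 2.2]{Kis22}) plays no role.

\subsection{Limits of Further Simplification}\label{sec:limits}
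The proof has two steps: the pointwise bound $g\le h$, and its passage through $\rho$. Both reappear when the theorem is specialized.

\begin{itemize}
\item \textbf{Pointwise bound.} Assume \eqref{eq:act} and \eqref{eq:lmi}, fix $x_0$, and put $c=h(x_0)$. Add $c$ to the last diagonal entry of $P$ and subtract it from that of $S$. This preserves \eqref{eq:lmi} and turns the losses into $h-c$ and $g-c$. For $\mu=x_0$ and $\Sigma=0$ we have $\rho[L]=L(x_0)$, so the theorem yields $g(x_0)\le h(x_0)$.

\item \textbf{Passage through $\rho$.} Let $H_1\preceq H_2$ in $\mathbb{S}^{n+1}$. Take $P=-H_2$ and $Q=0$, and let $S$ be $H_1$ padded with zeros in the rows and columns of $f(x)$. The theorem then says that $\rho[q_{H_2}(x,1)]\le0$ implies $\rho[q_{H_1}(x,1)]\le0$.
\end{itemize}

Thus every proof of the theorem also establishes these two facts. This suggests that little remains to be removed, although it is not a lower bound on the length of a proof.

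\subsection{Checking the Input QC}
Applying Theorem~\ref{thm:main} requires the WC-CVaR of the quadratic loss $h$, which is the case $H=-P$ below.

\begin{prop}[Quadratic loss]\label{prop:sdp}
Let $H\in\mathbb{S}^{n+1}$ and $L(x)=q_H(x,1)$. For every $\Sigma\succeq0$,
\begin{align}
\rho[L]&=\inf_{\beta}\Big\{\beta+\frac1\varepsilon\Tr\big[(R^\top HR-\beta J)^+\big]\Big\}\label{eq:eig}\\
&=\inf_{\substack{\beta,\ N\succeq0\\ N\succeq H-\beta J}}\Big\{\beta+\frac1\varepsilon\Tr(\Omega N)\Big\}.\label{eq:sdp}
\end{align}
\end{prop}
\begin{IEEEproof}
Given in Appendix~\ref{app:sdp}.
\end{IEEEproof}

Formula \eqref{eq:sdp} is due to \cite{ZymKR13}. Formula \eqref{eq:eig} solves its minimization over $N$, leaving a search over one scalar. We claim no novelty for either formula.

The ingredients of our proof also have precedents. Vandenberghe, Boyd and Comanor \cite{VanBC07} construct extremal distributions for Chebyshev bounds with the help of SDP duality. Unluturk, Padmanabhan and Natarajan \cite{UnlPN26} construct them from conic programs for maxima of quadratics. Solving a two-constraint trace problem by a matrix positive part is familiar from Helstrom's binary detection problem \cite{Hel76}. Matching two moments on the vertices of a simplex is familiar from sigma-point filters \cite{JulU02}. Combining these last two devices makes duality unnecessary here.

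\section{Applications}\label{sec:app}

\subsection{Closed-Loop Reachability}
For $x_{\rm next}=Ax+Bf(x)$, put $C=[A\ \ B]$ and $S=\diag(C^\top E^{-1}C,-1)$ with $E\succ0$. Then $g(x)=x_{\rm next}^\top E^{-1}x_{\rm next}-1$, so Theorem~\ref{thm:main} certifies an ellipsoid for the next state. The admissible input ellipsoids centered at $\mu$ follow from a known identity (see \cite[Lemma 2.3]{Kis22}), which is a special case of \eqref{eq:eig}.

\begin{lem}\label{lem:ell}
For $\Pi\succeq0$ and $k\in\mathbb{R}$,
\[
\rho[q_\Pi(x-\mu)-k]=\frac1\varepsilon\Tr(\Sigma\Pi)-k .
\]
\end{lem}
\begin{IEEEproof}
Given in Appendix~\ref{app:ell}.
\end{IEEEproof}

If $\Sigma\succ0$ and $\Pi=\Sigma^{-1}$, the input QC therefore holds exactly when $k\ge n/\varepsilon$. The smallest such ellipsoid is the Chebyshev confidence region of \cite[Lemma 2]{FazMP19} at level $p=1-\varepsilon$. This recovers \cite[Lemma IV.1]{Kis25}.

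\subsection{Classification}
Let $c$ be the intended class. For each $i\ne c$, the loss $f_i(x)-f_c(x)$ equals $q_{S_i}(x,f(x),1)$ for a symmetric $S_i$, so Theorem~\ref{thm:main} applies to each competing class. The covariance of image data is singular whenever a pixel is constant within the class. Proposition~\ref{prop:sdp} remains exact in that case.

\section{Conclusions and Future Works}\label{sec:conc}
Kishida's theorem follows from one evaluation of the LMI and the definition of WC-CVaR. The formula that checks its hypothesis follows from the spectral theorem and a finitely supported distribution. Since the first proof applies to any ambiguity set, a natural next question is which other sets admit an equally elementary formula for quadratic losses.

\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{IEEEproof}
Fix an input $x$ and let $z=\mathbf{A}\mathbf{x}+\mathbf{b}$. By \eqref{eq:compact}, $T_{\rm in}$, $T_{\rm mid}$ and $T_{\rm out}$ send $(\mathbf{x},1)$ to $(x,1)$, $(z,\phi(z),1)$ and $(x,f(x),1)$. Evaluating \eqref{eq:lmi} at $(\mathbf{x},1)$ and using \eqref{eq:act} gives
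\[
g(x)\le h(x)-q_Q(z,\phi(z),1)\le h(x).
\]
The integrand in \eqref{eq:rho} is nondecreasing in $L(x)$, and expectations, suprema and infima preserve $\le$. With \eqref{eq:input},
\[
\rho[g]\le\rho[h]\le0 .
\]
\end{IEEEproof}

\section{Proof of Proposition \ref{prop:sdp}}\label{app:sdp}
The idea is that almost every orthonormal basis of $\mathbb{R}^{n+1}$ defines a member of $\mathcal{P}$, and bases near an eigenbasis approach the worst case.

\begin{IEEEproof}
For $G\in\mathbb{S}^{n+1}$ put $K=R^\top GR$ and
\begin{align*}
V_{\rm mom}&=\sup_{\mathbb{P}\in\mathcal{P}}\mathbb{E}_{\mathbb{P}}\big[q_G(x,1)^+\big],\\
V_{\rm sdp}&=\inf\{\Tr(\Omega N):N\succeq0,\ N\succeq G\}.
\end{align*}
We show that
\[
V_{\rm mom}\le V_{\rm sdp}\le\Tr(K^+)\le V_{\rm mom}.
\]
Both formulas then follow from \eqref{eq:rho} with $G=H-\beta J$, because $R^\top e=e$ and hence $R^\top JR=J$.

\emph{First inequality.} A feasible $N$ satisfies $q_G(x,1)^+\le q_N(x,1)$. The right side has mean $\Tr(\Omega N)$ under every $\mathbb{P}\in\mathcal{P}$.

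\emph{Second inequality.} If $\Sigma\succ0$, then $R$ is invertible, and $N=R^{-\top}K^+R^{-1}$ is feasible with $\Tr(\Omega N)=\Tr(K^+)$. If $\Sigma$ is singular, define $\Omega_t$, $K_t$ and $N_t$ in the same way from $\Sigma+tI$, $t>0$. Then $N_t$ is feasible and $\Omega\preceq\Omega_t$, so
\[
V_{\rm sdp}\le\Tr(\Omega N_t)\le\Tr(\Omega_tN_t)=\Tr(K_t^+).
\]
The last term tends to $\Tr(K^+)$ as $t\downarrow0$, by continuity of square roots and eigenvalues.

\emph{Third inequality.} Let $u_0,\dots,u_n$ be an orthonormal basis of $\mathbb{R}^{n+1}$ whose last entries $c_i=e^\top u_i$ are all nonzero. Since $R$ preserves last entries, $Ru_i=c_i\,(x_i,1)$ for some $x_i\in\mathbb{R}^n$, and
\[
\sum_ic_i^2\,(x_i,1)(x_i,1)^\top=R\Big(\sum_iu_iu_i^\top\Big)R^\top=\Omega .
\]
Placing mass $c_i^2$ at $x_i$ therefore gives a distribution in $\mathcal{P}$. Consequently,
\begin{align}\label{eq:basis}
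V_{\rm mom}\ge\sum_ic_i^2\,q_G(x_i,1)^+=\sum_i(u_i^\top Ku_i)^+ .
\end{align}

Now let $w_0,\dots,w_n$ be an orthonormal eigenbasis of $K$. Choose unit vectors $v_j\to e$ outside the finitely many hyperplanes $w_i^\perp$, and plane rotations $O_j\to I$ with $O_jv_j=e$. The basis $u_i=O_jw_i$ has last entries $v_j^\top w_i\ne0$, so \eqref{eq:basis} applies to it. Letting $j\to\infty$ gives
\[
V_{\rm mom}\ge\sum_i(w_i^\top Kw_i)^+=\Tr(K^+).
\]
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:ell}}\label{app:ell}
\begin{IEEEproof}
The loss has matrix $H=D^\top\Pi D-kJ$ with $D=[I\ \ {-\mu}]$. Since $DR=[\Sigma^{1/2}\ \ 0]$,
\[
R^\top HR-\beta J=\diag\big(\Sigma^{1/2}\Pi\Sigma^{1/2},\,-k-\beta\big).
\]
The first block is positive semidefinite, so \eqref{eq:eig} equals
\[
\frac1\varepsilon\Tr(\Sigma\Pi)+\inf_\beta\Big\{\beta+\frac1\varepsilon(-k-\beta)^+\Big\}.
\]
As $\varepsilon<1$, the expression in braces is at least $-k$, with equality at $\beta=-k$.
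\end{IEEEproof}

\end{document}
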